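# Strong converse for the conditional quantum one-time pad, and its second-order rate for almost all states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that Alice holds the $A$ systems of $n$ copies of a finite-dimensional state $\rho_{ABE}$. She wants to send, over a public quantum channel, a message that can be read with the help of $BE$ but not with the help of $E$ alone. Sharma, Wakakuwa, and Wilde showed that the optimal rate is $I(A;B|E)$ when the decoding error $\varepsilon$ and the leakage $\delta$ vanish. Here we fix $\varepsilon,\delta>0$ with $\varepsilon+\delta<1$. For every state, we prove that the optimal message length is $nI(A;B|E)+O(\sqrt n)$, and that any larger rate forces $\varepsilon+\delta\geq1-e^{-\Omega(n)}$. We determine the $\sqrt n$ term exactly under an irreducibility condition, which holds for almost every state once $\dim B\geq2$. We also determine it for every pure state, and for every state with trivial $E$ (the unconditional quantum one-time pad). The coefficient is the value of a measurement problem on finitely many bosonic modes. For the remaining states this value is achievable, but not always optimal.

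*Introduction*—This paper determines, for almost all states, how fast the conditional quantum one-time pad approaches its capacity. In this task, introduced in [1], Alice encodes a message in her share of $\rho_{ABE}^{\otimes n}$ and sends the result over an ideal quantum channel. There are two requirements:

1. Bob, who has the transmission and the $BE$ systems, decodes with error at most $\varepsilon$.
2. Eve, who has the transmission and the $E$ systems, sees a state within trace distance $\delta$ of one that does not depend on the message.

Let $M^*(n,\varepsilon,\delta)$ be the largest possible number of messages. The main theorem of [1] says that the rate $\frac1n\log M^*$ tends to $I(A;B|E)_\rho$ if one lets $n\to\infty$ and afterwards $\varepsilon,\delta\to0$. For fixed $\varepsilon,\delta>0$ with $\varepsilon+\delta<1$, we prove that

$$\log M^*(n,\varepsilon,\delta)=nI(A;B|E)_\rho+\sqrt n\,\Theta_\rho(\varepsilon,\delta)+o(\sqrt n)\tag{1}$$

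whenever $\rho_{ABE}$ is irreducible in the sense defined below, is pure, or has trivial $E$. The coefficient $\Theta_\rho$ is defined from a single copy of the state. For arbitrary states we prove the lower bound in (1) and an exponential strong converse.

To our knowledge, neither a strong converse nor a second-order converse was known for this task. It extends the pad of Schumacher and Westmoreland [2], and was itself extended in [3,4]. For classical systems, second-order rates are known for interactive key agreement from degraded sources [5] and for semi-deterministic wiretap channels [6]; see also [7] on one-way keys. For classical inputs and quantum outputs, a coefficient of the form $\sqrt{V_B}\Phi^{-1}(\varepsilon)+\sqrt{V_E}\Phi^{-1}(\delta)$ is achievable with total error $\varepsilon+\delta$ [8,9], where $\Phi$ is the standard normal distribution function. The quantum erasure channel is treated in [10]. For unassisted private capacities, the "pretty strong" converses of [11,12] were recently followed by exponential strong converses [13–15]. Those results concern channels rather than quantum encodings of a shared state.

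The intuition for (1) is as follows. Alice masks her message with local randomness, as in [1]. Too much randomness makes Bob fail, and too little exposes the message to Eve. Both limits fluctuate on the scale $\sqrt n$, so Alice should first measure her systems and then decide how much to use. By the quantum central limit theorem [16], the fluctuations become bosonic quadratures, which need not commute.

The main work is to show that every protocol contains such a measurement. We extract it from the entropies of the protocol, which act as linear operators on the scale $\sqrt n$. Approximate linearity of entropy is an idea known from holography [17]. Our strong converse uses the symmetric roles of $E$ and a purifying system, as do [11,13]. Our secrecy estimate adapts the trace-distance analysis of soft covering in [18].

We first define the task and state the theorems. We then outline the proofs, evaluate $\Theta_\rho$ in special cases, and discuss secret sharing. The supplementary material contains the full proofs.

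*Conditional quantum one-time pad at fixed errors*—All systems in a protocol are finite dimensional, and logarithms are natural. An $(n,M,\varepsilon,\delta)$ protocol [1] consists of channels $\mathcal E^m_{A^n\to A'}$, a POVM $\{\Lambda^m\}$ on $A'B^nE^n$, and a state $\sigma_{A'E^n}$. With $\omega^m=\mathcal E^m(\rho_{ABE}^{\otimes n})$, they satisfy, for all $m\in\{1,\dots,M\}$,

$$\operatorname{Tr}\{\Lambda^m\omega^m\}\geq1-\varepsilon,\qquad \tfrac12\|\omega^m_{A'E^n}-\sigma_{A'E^n}\|_1\leq\delta .$$

If $\varepsilon+\delta\geq1$, then $M^*=\infty$: Alice can send $m$ openly with probability $\delta$ and a blank otherwise.

Let $\psi_{ABEF}$ be a purifying vector, and write $\rho$ for all its marginals. We restrict each of $A,B,E,F$ to the support of its marginal. Put $h_R=-\log\rho_R$, extended by zero off the support, and define

$$x=h_{BE}-h_F,\qquad y=h_E-h_{BF}.$$

With $\langle g\rangle=\langle\psi|g|\psi\rangle$, we have

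$$I_\rho\equiv I(A;B|E)_\rho=\langle x-y\rangle=H(B|E)_\rho+H(B|F)_\rho .$$

Consider the bosonic Fock space over the finite-dimensional space $\psi^\perp$, with vacuum $\Omega$. For Hermitian $g$ on $ABEF$, let $\phi(g)$ be the sum of the creation and annihilation operators of $(g-\langle g\rangle)\psi$, and let $W(g)=e^{i\phi(g)}$. Then

$$W(g)W(g')=e^{-\langle[g,g']\rangle/2}\,W(g+g'),\qquad \langle W(g)\rangle_\Omega=e^{-\operatorname{Var}(g)/2}.\tag{2}$$

Let $\mathcal A$ be the von Neumann algebra generated by the $W(g)$ with $g$ acting on $A$. The quadratures $X=\phi(x)$ and $Y=\phi(y)$ commute with $\mathcal A$. We write $\{X<a\}$ both for a spectral projection and for its range.

A *strategy* is a POVM $\{\Lambda_a\}\subset\mathcal A$ with finitely many outcomes $a\in[-\infty,\infty]$, called thresholds. We define $\Theta_\rho(\varepsilon,\delta)$ as the supremum of all $r$ for which some strategy satisfies

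$$\sum_a\langle\Lambda_a\{X<a\}\rangle_\Omega\leq\varepsilon,\qquad \sum_a\langle\Lambda_a\{Y+r>a\}\rangle_\Omega\leq\delta.\tag{3}$$

We call $\rho_{ABE}$ *irreducible* if the only operators on $E$ that commute with $\rho_{BE}$, and the only operators on $F$ that commute with $\rho_{BF}$, are scalars. In any fixed dimensions with $\dim B\geq2$, the irreducible states contain an open dense set of full measure (Lemma 6).

**Theorem 1.** *Let $\varepsilon,\delta>0$ and $\varepsilon+\delta<1$. For every state, $\Theta_\rho(\varepsilon,\delta)$ is finite and (1) holds with "$\geq$". If $\rho_{ABE}$ is irreducible, or is pure, or has trivial $E$, then (1) holds with equality.*

**Theorem 2.** *Let $\rho_{ABE}$ be any state, and let $L=\max\{1,\|h_E\|,\|h_F\|,\|h_{BE}\|,\|h_{BF}\|\}$. If $\gamma>0$ and $\log M\geq n(I_\rho+5\gamma)$, then every $(n,M,\varepsilon,\delta)$ protocol obeys*

$$1-\varepsilon-\delta\leq16e^{-n\gamma^2/L^2}+2e^{-n\gamma/2}.$$

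Take $\gamma$ to be a large multiple of $n^{-1/2}$. The two theorems then give $\log M^*=nI_\rho+O(\sqrt n)$ for every state, for all $\varepsilon,\delta$ as in Theorem 1.

*Achievability and optimality of the second-order rate*—Alice approximates a strategy by a measurement on $A^n$. She announces the outcome and applies a random unitary code whose local key size depends on it. Bob fails essentially when $X<a$, and the message leaks essentially when $Y+r>a$.

For the converse, we purify an arbitrary protocol. Reliability places the resulting vector within $\sqrt\varepsilon$ of a vector $u$, and secrecy places it within $\sqrt\delta$ of a vector $v$, where $u$ and $v$ obey dual min-entropy bounds. Above capacity their typical parts are almost orthogonal, which gives Theorem 2. At second order they are separated by a conditional-entropy observable. Under the hypotheses of Theorem 1, this separation survives all collective fluctuations of $BEF$. The operators that commute with those fluctuations are exactly Alice's, and so we obtain a strategy.

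*Evaluating the coefficient*—Two cases reduce to classical formulas (Appendix A.5).

If $x$ and $y$ commute with $\rho_{BEF}$, then

$$\Theta_\rho(\varepsilon,\delta)=\sqrt{\operatorname{Var}(x-y)}\;\Phi^{-1}(\varepsilon+\delta).\tag{4}$$

For example, a pure state $\rho_{AB}$ used as an unconditional pad has coefficient $2\sqrt{\operatorname{Var}(h_A)}\,\Phi^{-1}(\varepsilon+\delta)$.

Next suppose that $\rho_A$ is maximally mixed, and let $\Pi$ be the support projection of $\rho_{BEF}$. Assume that $V_1=\|(1-\Pi)x\psi\|^2$ and $V_2=\|(1-\Pi)y\psi\|^2$ are positive. Let $Z$ be a centered normal variable of variance $\operatorname{Var}(\Pi(x-y)\Pi)$. Then $\Theta_\rho$ is the supremum of all $r$ for which some random variable $b\in[-\infty,\infty]$, coupled arbitrarily with $Z$, satisfies

$$\mathbb E\,\Phi\!\left(\frac b{\sqrt{V_1}}\right)\leq\varepsilon,\qquad \mathbb E\,\Phi\!\left(\frac{r-b-Z}{\sqrt{V_2}}\right)\leq\delta.\tag{5}$$

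This formula shows that equality in (1) needs some hypothesis. Let $B$ be trivial, and let $A,E$ be uniform bits that differ with probability $1/4$. Then $I_\rho=0$, $Z=0$, and $V_1=V_2>0$. So (5) gives $\Theta_\rho<0$, whereas $\log M^*\geq0$.

*Generalizations*—In the secret-sharing task of [1], the state is $\rho_{AB_1\cdots B_k}$, and the message must be $\delta$-secure against each of several subsets $\mathcal B_i$ of the Bobs. Let $E$ be a subset that maximizes $I(A;\mathcal B_i)$, and let $B$ be its complement. Theorem 2 applies directly.

If the maximizer is unique and this $\rho_{ABE}$ meets one of the hypotheses of Theorem 1, then (1) holds for secret sharing too. Indeed, for every other subset the corresponding operator $y$ has a strictly smaller mean, so (B2) bounds its leakage by $o(1)$. Information scrambling is the case of two Bobs, each of whom is forbidden individually.

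*Conclusion*—For every state, $I(A;B|E)$ is the optimal rate throughout the region $\varepsilon,\delta>0$, $\varepsilon+\delta<1$. For irreducible states, pure states, and the unconditional pad, the next term is $\sqrt n\,\Theta_\rho$. The exact coefficient for the other states is left open here. These include classical states with nontrivial $E$.

# Supplementary material

## Appendix A: Preliminaries

### A.1 Notation

For a vector $\xi$, not necessarily normalized, $\xi_C$ is the marginal of $|\xi\rangle\langle\xi|$ on $C$. Logarithms and real powers vanish off the support, and $\tau^{it}=e^{it\log\tau}$. The letter $\ell$ always denotes a Hermitian operator on $BEF$. For a single-copy operator $g$, let $g_j$ be $g$ acting on copy $j$, and put

$$g^{(n)}=\sum_{j=1}^ng_j,\qquad \phi_n(g)=\frac{g^{(n)}-n\langle g\rangle}{\sqrt n},\qquad W_n(g)=e^{i\phi_n(g)}.$$

### A.2 A min-entropy norm

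For disjoint subsystems $N$ and $D$, define

$$\|\xi\|_{N|D}^2=\min\{\operatorname{Tr}\sigma_D:\ \xi_{ND}\leq1_N\otimes\sigma_D\}.$$

For unit $\xi$ this equals $e^{-H_{\min}(N|D)}$, so $H(N|D)_\xi\geq-\log\|\xi\|^2_{N|D}$. Part (c) below is a form of min/max-entropy duality [19].

**Lemma 3.** *Let the whole system be split as $NCD$.*

*(a) $\|\cdot\|_{N|D}$ is a norm. It is unchanged by unitaries on $N$, on $C$, or on $D$, and is not increased by contractions on $C$.*

*(b) If $O$ acts on $C=N'C'$, then $\|O\xi\|^2_{NN'|D}\leq\|\operatorname{Tr}_{N'}OO^\dagger\|\,\|\xi\|^2_{N|D}$.*

*(c) $|\langle\xi|\eta\rangle|\leq\|\xi\|_{N|C}\,\|\eta\|_{N|D}$.*

*(d) Let $\xi$ be a unit vector and $G=\log\xi_C-\log\xi_D$. Then $\|e^{(1/2+it)G}\xi\|_{N|C}\leq1$ for real $t$, and $\langle\xi|e^{G/2}|\xi\rangle\leq\|\xi\|_{N|D}\leq\sqrt{\dim N}$. The same holds for $-G$ with $C$ and $D$ exchanged.*

*Proof.* (a) For the triangle inequality, optimize over $s>0$ in $(\xi+\eta)_{ND}\leq(1+s)\xi_{ND}+(1+1/s)\eta_{ND}$. The rest is immediate.

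(b) Let $\lambda=\|\operatorname{Tr}_{N'}OO^\dagger\|$. The map $z\mapsto\operatorname{Tr}_{C'}OzO^\dagger$ has Kraus operators $\langle k|_{C'}O$, whose Hilbert–Schmidt Gram matrix has norm $\lambda$. Its Choi operator is thus at most $\lambda1$, which is the Choi operator of $z\mapsto\lambda\operatorname{Tr}\{z\}1_{N'}$. Hence $(O\xi)_{NN'D}\leq\lambda\,1_{N'}\otimes\xi_{ND}$.

(c) Take optimal $\sigma_C$ and $\sigma_D$. Then $\xi=\sigma_C^{1/2}\xi'$ with $\xi'_{NC}\leq1$, and so $\xi'_D\leq1$. Likewise $\eta=\sigma_D^{1/2}\eta'$ with $\eta'_C\leq1$. Apply Cauchy–Schwarz to $\langle\xi|\eta\rangle=\langle\sigma_D^{1/2}\xi'|\sigma_C^{1/2}\eta'\rangle$.

(d) The $D$ marginal of $\xi_D^{-1/2-it}\xi$ is a projection, so its $NC$ marginal is at most $1$. The $NC$ marginal of $e^{(1/2+it)G}\xi$ is therefore at most $1\otimes\xi_C$. The other two bounds follow from (c), and from (b) with $O=1$. ∎

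### A.3 Two stability lemmas

**Lemma 4.** *If states satisfy $\tau\leq k\sigma$, then for all real $t$,*

$$\|(\tau^{it}-\sigma^{it})\tau^{1/2}\|_2\leq3|t|\,(k\|\tau-\sigma\|_1)^{1/4}.$$

*Proof.* Let $(p_i,e_i)$ and $(q_j,f_j)$ be the eigensystems of $\tau$ and $\sigma$. As in [20], let $Z=\log(p_i/q_j)$ with probability $p_i|\langle e_i|f_j\rangle|^2$. The square of the left side is $\mathbb E|e^{itZ}-1|^2\leq t^2\,\mathbb EZ^2$.

We have $\mathbb Ee^Z=\operatorname{Tr}\tau^2\sigma^{-1}\leq k$. By the Powers–Størmer inequality, $\mathbb E(1-e^{-Z/2})^2\leq\|\sqrt\tau-\sqrt\sigma\|_2^2\leq\|\tau-\sigma\|_1$. Also

$$Z^2\leq3|e^{Z/2}-e^{-Z/2}|=3|1-e^{-Z/2}|(1+e^{Z/2}).$$

Cauchy–Schwarz gives $\mathbb EZ^2\leq6\sqrt{k\|\tau-\sigma\|_1}$. ∎

**Lemma 5.** *Suppose that only scalars on $E$ commute with $\rho_{BE}$. Let $\tau^n_{UBE}$ be states, where $\dim U$ may depend on $n$. If $\tau^n_{BE}\to\rho_{BE}$ and $I(U;B|E)_{\tau^n}\to0$ along an ultrafilter, then $\|\tau^n_{UE}-\tau^n_U\otimes\rho_E\|_1\to0$ along it.*

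*Proof.* Apply any sequence of binary measurements $\{\Lambda_n,1-\Lambda_n\}$ to $U$, with outcome $J$. The resulting states converge to an extension $\rho_{JBE}$ of $\rho_{BE}$. Data processing and continuity give $I(J;B|E)=0$.

By [21], there is then a decomposition $E=\bigoplus_kL_k\otimes R_k$ with $\rho_{JBE}=\bigoplus_kq_k\,\rho_{JL_k}\otimes\rho_{R_kB}$. The block projections and the rank-one eigenprojections of each $\rho_{L_k}$ commute with $\rho_{BE}$. So there is one block, its factor $L$ is trivial, and $\rho_{JBE}=\rho_J\otimes\rho_{BE}$.

Put $\Delta_n=\tau^n_{UE}-\tau^n_U\otimes\rho_E$. We have shown that $\operatorname{Tr}\{(\Lambda_n\otimes g)\Delta_n\}\to0$ for all effects $\Lambda_n$ and each Hermitian $g$ on $E$. Choosing $\Lambda_n$ optimally gives $\|\operatorname{Tr}_E\{g\Delta_n\}\|_1\to0$. Now expand $\Delta_n$ in a fixed Hermitian operator basis of $E$. ∎

### A.4 Irreducible states

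**Lemma 6.** *In fixed dimensions with $\dim B\geq2$, the irreducible states contain an open dense set of full Lebesgue measure.*

*Proof.* Let $\rho=\rho_{ABE}$ have full rank, and use its canonical purification. For $b$ on $B$, we have $\operatorname{Tr}_B\{b\rho_{BF}\}=(\rho^{1/2}b\rho^{1/2})^T$. So an operator on $F$ commutes with $\rho_{BF}$ exactly when its transpose commutes with $\rho$ and with every $b$. The second irreducibility condition therefore says that only scalars on $AE$ commute with $\rho$.

Each of the two conditions now says that a matrix depending linearly on $\rho$ has full column rank. Each thus fails on a real algebraic set. To see that these sets are proper, take $\rho\propto1+\eta(b_1\otimes H_1+b_2\otimes H_2)$ with small $\eta>0$. Here $b_1,b_2$ are linearly independent traceless Hermitian operators on $B$, and $H_1,H_2$ are Hermitian generators of the matrix algebra of $E$ for the first condition, or of $AE$ for the second. ∎

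### A.5 Properties of the Gaussian problem

**Lemma 7.** *The vacuum is cyclic for the operators $W(\ell)$, and their commutant is $\mathcal A$.*

*Proof.* Let $\mathfrak r$ be the real space of vectors $(\ell-\langle\ell\rangle)\psi$. Since $\rho_A>0$, it spans $\psi^\perp$ over $\mathbb C$, which gives cyclicity. By Araki's duality theorem [22], the commutant is generated by the Weyl operators of those $\eta\in\psi^\perp$ with $\operatorname{Im}\langle\eta|\mathfrak r\rangle=0$.

Recall that $\Pi$ is the support projection of $\rho_{BEF}$. The space $\mathfrak r$ contains the complex subspace $\ker(1_A\otimes\Pi)$, so such an $\eta$ lies in the range of $1_A\otimes\Pi$. Hence $\eta=g\psi$ for an operator $g$ on $A$ with $\langle g\rangle=0$. The condition becomes $\langle(g-g^\dagger)\ell\rangle=0$ for all $\ell$, which means $g=g^\dagger$. ∎

**Lemma 8.** *$\Theta_\rho$ is finite and continuous on $\{\varepsilon,\delta>0,\ \varepsilon+\delta<1\}$. If $x$ and $y$ commute with $\rho_{BEF}$, it is given by (4).*

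*Proof.* A constant threshold shows that $\Theta_\rho>-\infty$. Under (3), for every $c$,

$$\sum_{a>c}\langle\Lambda_a\rangle_\Omega\leq\varepsilon+\langle\{X>c\}\rangle_\Omega,\qquad \sum_{a\leq c}\langle\Lambda_a\rangle_\Omega\leq\delta+\langle\{Y+r\leq c\}\rangle_\Omega.\tag{A1}$$

Adding these for a large $c$ bounds $r$ from above.

Suppose that $x$ and $y$ commute with $\rho_{BEF}$. By Lemma 7, $X$ and $Y$ are affiliated with the center of $\mathcal A$, so they are classical variables that Alice can read. The union bound in (3) gives $\Pr[X-Y<r]\leq\varepsilon+\delta$. Conversely, suppose that $\Pr[X-Y<r+\eta]<\varepsilon+\delta$. When $X-Y\geq r+\eta$ and $|X|$ is below a large cutoff, let $a$ be $X$ rounded down to a grid of mesh $\eta$. Otherwise choose $a=+\infty$ or $a=-\infty$ with odds $\varepsilon:\delta$. This strategy satisfies (3), which proves (4) and continuity in this case.

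Otherwise, by the symmetry $(X,Y,a,\varepsilon,\delta)\mapsto(-Y,-X,r-a,\delta,\varepsilon)$, we may assume that $[x,\rho_{BEF}]\neq0$. Choose $\ell$ with $\langle[x,\ell]\rangle=i$. By the Stone–von Neumann theorem, $X$ and $\phi(\ell)$ are position and momentum on a vector-valued $L^2(\mathbb R)$.

For an effect $\Lambda\in\mathcal A$, the vector $\Lambda^{1/2}\Omega$ lies in the domain of $e^{\pm\phi(\ell)}$. Its wave function is therefore real analytic, and cannot vanish on an open interval $J$ unless it is zero. By weak compactness of the effects, for each $J$ and $c_1>0$ there is $c_2>0$ such that

$$\langle\Lambda\rangle_\Omega\geq c_1\ \Longrightarrow\ \langle\Lambda\{X\in J\}\rangle_\Omega\geq c_2.\tag{A2}$$

Fix $\gamma>0$. Consider a strategy with errors at most $(\varepsilon+\kappa,\delta+\kappa)$ at some $r\geq\Theta_\rho(\varepsilon,\delta)-1$, where $\kappa\leq(1-\varepsilon-\delta)/4$. By (A1), a fixed positive mass of thresholds lies in a fixed bounded interval. Hence one of finitely many fixed intervals $[b,b+\gamma/2]$ carries mass at least some $c_1>0$.

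Lower $r$ and all thresholds by $\gamma$. The second error is unchanged. By (A2) with $J=(b-\gamma/2,b)$, the first drops by at least some $c_2>0$ that does not depend on $\kappa$ or the strategy. Now mix in the threshold $+\infty$ with weight $c_2/2$. The errors become at most $\varepsilon+\kappa-c_2/2$ and $(1-c_2/2)(\delta+\kappa)$. So, for small $\kappa>0$,

$$\Theta_\rho(\varepsilon-\kappa,\delta-\kappa)\geq\Theta_\rho(\varepsilon+\kappa,\delta+\kappa)-\gamma .$$

Since $\Theta_\rho$ is monotone, it is continuous. ∎

We can now derive (5). If $\rho_A$ is maximally mixed, then $\mathcal A$ is abelian. By the transpose trick, $X_0=\phi(\Pi x\Pi)$ and $Y_0=\phi(\Pi y\Pi)$ are among Alice's fields. Each of $X-X_0$ and $Y-Y_0$ is a normal variable independent of $\mathcal A$, of variance $V_1$ and $V_2$ respectively. With $b=a-X_0$ and $Z=X_0-Y_0$, condition (3) becomes (5). Conversely, Alice can sample any $b$ given $Z$ and round $b+X_0$ down to a finite grid. By Lemma 8, the loss from rounding can be made arbitrarily small.

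## Appendix B: Achievability of the second-order rate

Fix $\eta>0$. By Lemma 8, some strategy satisfies (3) with strict inequalities at some $r>\Theta_\rho(\varepsilon,\delta)-\eta$. Strictness lets us replace infinite thresholds by finite ones.

### B.1 Alice's measurement

The column $V=(\Lambda_a^{1/2})_a$ is an isometry. Hence

$$\begin{pmatrix}0&V^\dagger\\V&1-VV^\dagger\end{pmatrix}$$

is a unitary matrix over $\mathcal A$, and we write it as $e^{iH}$ with $H$ bounded and self-adjoint. Then $\Lambda_a=\langle0|e^{-iH}|a\rangle\langle a|e^{iH}|0\rangle$.

By Kaplansky's density theorem, $H$ is a bounded strong limit of self-adjoint matrices whose entries are finite linear combinations of Alice's Weyl operators. We replace $H$ by such a matrix, close enough that (3) remains strict. The extra outcome, with index $0$, is merged into any other outcome. Replacing each $W(g)$ in $H$ by $W_n(g)$ gives uniformly bounded self-adjoint matrices $H_n$, and thus POVMs $\{\Lambda_{a,n}\}$ on $A^n$.

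A second-order Taylor expansion shows that the expectation of $W_n(g_1)\cdots W_n(g_k)$ in $\psi^{\otimes n}$ tends to $\langle W(g_1)\cdots W(g_k)\rangle_\Omega$. Put $\zeta_a=\Lambda_{a,n}^{1/2}\psi^{\otimes n}$. Expanding $e^{\pm iH_n}$ in power series gives

$$\langle\zeta_a|W_n(sx)|\zeta_a\rangle\to\langle\Lambda_ae^{isX}\rangle_\Omega,$$

and likewise for $y$. The corresponding spectral measures therefore converge weakly. Set

$$M=\lceil e^{nI_\rho+\sqrt n(r-2\eta)}\rceil,\qquad b_a=n\langle y\rangle+\sqrt n(a-r+\eta),\qquad c_a=b_a+\log M+2n^{1/4}.$$

We may assume that the exponent defining $M$ is nonnegative, since otherwise one message suffices. Weak convergence yields

$$\limsup_n\sum_a\|\{x^{(n)}<c_a\}\zeta_a\|^2<\varepsilon,\qquad \limsup_n\sum_a\|\{y^{(n)}>b_a\}\zeta_a\|^2<\delta.\tag{B1}$$

### B.2 The code

Alice measures with Kraus operators $\Lambda_{a,n}^{1/2}$ and embeds $A^n$ in a system $\tilde A$ of dimension $d=(2\dim A)^n$. On outcome $a$, she sets $K=\lceil d\,e^{b_a+n^{1/4}}\rceil$. Since $\langle y\rangle=-H(A|E)\geq-\log\dim A$, rounding up costs at most a factor of two for large $n$.

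She draws independent uniform Heisenberg–Weyl unitaries $U_{m,k}$ on $\tilde A$, for $m\leq M$ and $k\leq K$. To send $m$, she applies $U_{m,k}$ with a private uniform $k$. She transmits $\tilde A$, the outcome $a$, and the whole codebook. By symmetry, neither error depends on $m$.

Fix $a$ and write $\zeta=\zeta_a$. Note that $\zeta_{B^nE^nF^n}\leq\rho_{BEF}^{\otimes n}$.

*Secrecy.* Let $\pi$ be maximally mixed on $\tilde A$, and define

$$\mathcal D(O)=\frac1K\sum_kU_{m,k}OU_{m,k}^\dagger-\pi\otimes\operatorname{Tr}_{\tilde A}O .$$

Independence gives $\mathbb E\|\mathcal D(O)\|_2^2\leq\|O\|_2^2/K$.

Let $P_i$ and $Q_j$ be the eigenprojections of $\rho_E^{\otimes n}$ and $\rho_{BF}^{\otimes n}$, with nonzero eigenvalues $p_i$ and $q_j$. There are polynomially many of them. Then

$$\zeta_{\tilde AE^n}=\sum_{i,i',j}P_i\theta_jP_{i'},\qquad \theta_j=(Q_j\zeta)_{\tilde AE^n},\qquad \|\theta_j\|_2^2\leq q_j .$$

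Call $(i,j)$ good if $\log(q_j/p_i)\leq b_a$. The terms in which neither $(i,j)$ nor $(i',j)$ is good add up to a positive operator of trace $\|\{y^{(n)}>b_a\}\zeta\|^2$. Their contribution to $\frac12\|\mathcal D(\cdot)\|_1$ is at most this trace.

If $(i,j)$ is good, then $\mathcal D(P_i\theta_jP_{i'})$ has rank at most $d/p_i$. Its expected trace norm is thus at most $\sqrt{dq_j/(p_iK)}\leq e^{-n^{1/4}/2}$. The same holds if $(i',j)$ is good. Therefore

$$\tfrac12\mathbb E\|\mathcal D(\zeta_{\tilde AE^n})\|_1\leq\|\{y^{(n)}>b_a\}\zeta\|^2+o(1).\tag{B2}$$

Summed over $a$, the left side is the trace distance between Eve's state and a message-independent state.

*Reliability.* Now let $Q_j,q_j$ be the eigenprojections and eigenvalues of $\rho_F^{\otimes n}$. Put $R_j=\{\rho_{BE}^{\otimes n}\leq q_je^{-c_a}\}$, so that

$$\{x^{(n)}\geq c_a\}\zeta=\sum_jR_jQ_j\zeta .$$

Let $S_j$ be the support projection of $(R_jQ_j\zeta)_{\tilde AB^nE^n}$. It has rank at most $1/q_j$ and satisfies $S_j\leq R_j$. Hence $\operatorname{Tr}\{S_j(1\otimes\rho_{BE}^{\otimes n})\}\leq e^{-c_a}$.

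The projection $T=\{\sum_jS_j\geq1/n\}$ satisfies $\|(1-T)S_j\|^2\leq1/n$ and $T\leq n\sum_jS_j$. Since the $Q_j$ are orthogonal and commute with $T$,

$$\|(1-T)\zeta\|\leq\|\{x^{(n)}<c_a\}\zeta\|+n^{-1/2},\qquad \operatorname{Tr}\{T(\pi\otimes\zeta_{B^nE^n})\}\leq\operatorname{poly}(n)\,e^{-c_a}/d.$$

Bob uses the square-root measurement of the projections $U_{m,k}TU_{m,k}^\dagger$. The Hayashi–Nagaoka inequality [23] states that

$$1-(S+R)^{-1/2}S(S+R)^{-1/2}\leq(1+c)(1-S)+(2+c+1/c)R$$

for $0\leq S\leq1$, $R\geq0$, and $c>0$. Take $c=1/n$, and note that $MKe^{-c_a}/d\leq2e^{-n^{1/4}}$. Outcome $a$ then contributes at most $\|\{x^{(n)}<c_a\}\zeta\|^2+o(1)$ to Bob's error.

By (B1), this is an $(n,M,\varepsilon,\delta)$ protocol for large $n$. Since $\eta$ is arbitrary, the lower bound of Theorem 1 follows. ∎

## Appendix C: A proof of the strong converse

Take any $(n,M,\varepsilon,\delta)$ protocol, with Stinespring isometries $V^m$, and set

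$$\omega=M^{-1/2}\sum_m|m\rangle_{\hat M}|m\rangle\otimes V^m\psi^{\otimes n}.$$

Let $S$ consist of the second copy of $m$ and the environment of the encoding. We split the whole system into

$$N=\hat MB^n,\qquad C=A'E^n,\qquad D=SF^n.$$

Note that $\omega_{B^nE^nF^n}=\rho_{BEF}^{\otimes n}$. We first construct vectors $u,v$ with

$$\|\omega-u\|^2\leq\varepsilon,\quad\|u\|^2_{\hat M|D}\leq1,\qquad \|\omega-v\|^2\leq\delta,\quad\|v\|^2_{\hat M|C}\leq1/M.\tag{C1}$$

Let $O=\sum_m|m\rangle\langle m|_{\hat M}\otimes\Lambda^m$ and $u=O\omega$. Then $\|\omega-u\|^2\leq\langle\omega|1-O|\omega\rangle\leq\varepsilon$. Since $\operatorname{Tr}_{\hat M}O^2\leq1$, Lemma 3(b) gives the norm bound.

By secrecy, $\omega_{\hat MC}\leq\Sigma+\Delta$, where $\Sigma=1_{\hat M}\otimes\sigma_C/M$, $\Delta\geq0$, and $\operatorname{Tr}\Delta\leq\delta$. Let $v=\Sigma(\Sigma+\Delta)^{-1}\omega$. Then

$$v_{\hat MC}\leq\Sigma(\Sigma+\Delta)^{-1}\Sigma\leq\Sigma,\qquad \|\omega-v\|^2\leq\operatorname{Tr}\{\Delta(\Sigma+\Delta)^{-1}\Delta\}\leq\delta .$$

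This proves (C1). We now project $u$ onto the support of $\rho_{BE}^{\otimes n}$ and $v$ onto the support of $\rho_{BF}^{\otimes n}$. Both projections fix $\omega$, so (C1) is preserved.

Let $0\leq f_1,f_2\leq1$ be functions such that $f_1$ vanishes below $c_1$ and $f_2$ vanishes above $c_2$. On the support of $\rho_{BE}^{\otimes n}$, we have $f_2(h_{BE}^{(n)})^2\leq e^{c_2}\rho_{BE}^{\otimes n}$. Also $f_1(h_E^{(n)})^2\rho_E^{\otimes n}\leq e^{-c_1}$. Lemma 3(b) with $N'=B^n$ gives the first of the following bounds, and the second follows in the same way:

$$\|f_1(h_E^{(n)})f_2(h_{BE}^{(n)})u\|^2_{N|D}\leq e^{c_2-c_1},\qquad \|f_1(h_F^{(n)})f_2(h_{BF}^{(n)})v\|^2_{N|C}\leq e^{c_2-c_1}/M.\tag{C2}$$

In each bound, choose indicator functions, with $c_1$ lying $n\gamma$ below the relevant mean and $c_2$ lying $n\gamma$ above the relevant mean. Call the resulting vectors $u'$ and $v'$. By Lemma 3(c),

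$$|\langle u'|v'\rangle|^2\leq e^{n(I_\rho+4\gamma)}/M\leq e^{-n\gamma}.$$

By Hoeffding's inequality, each indicator moves $\omega$ by at most $\beta=e^{-n\gamma^2/L^2}$. Hence $\|\omega-u'\|^2\leq(\sqrt\varepsilon+2\beta)^2\leq\varepsilon+8\beta$, and similarly $\|\omega-v'\|^2\leq\delta+8\beta$. Theorem 2 now follows from the identity

$$\|\omega-u'\|^2+\|\omega-v'\|^2=1+\|\omega-u'-v'\|^2-2\operatorname{Re}\langle u'|v'\rangle.\qquad∎$$

## Appendix D: Optimality of the second-order rate

By Appendices B and C, the number $r=\limsup_n(\log M^*-nI_\rho)/\sqrt n$ is finite. Take optimal protocols, and a free ultrafilter along which this upper limit is attained. All limits in $n$ and all $o(\cdot)$ terms in this appendix refer to that ultrafilter. We must show that $r\leq\Theta_\rho(\varepsilon,\delta)$.

Let $\mathcal H$ be the ultraproduct of the Hilbert spaces $NCD$. Its vectors are classes $\xi=[\xi_n]$ of bounded sequences, with $\langle\xi|\eta\rangle=\lim\langle\xi_n|\eta_n\rangle$. A bounded sequence of operators $O_n$ defines an operator $[O_n]$ on $\mathcal H$. Appendix C supplies sequences $\omega_n,u_n,v_n$, and we put $\omega=[\omega_n]$.

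### D.1 Entropies as linear operators

Say that a sequence of states $\mu_n$ *dominates* $\xi$ if $|\xi_n\rangle\langle\xi_n|\leq k\mu_n$ for some representative and some constant $k$. Any finite set of vectors has a common dominating sequence, obtained by mixing.

For $\mu$ dominating $\xi$, let $G_n=\log\mu_{n,C}-\log\mu_{n,D}$. For $\theta\in\mathbb R$ and $f$ continuous on $[-\infty,\infty]$, define

$$U_C(\theta)\xi=[\mu_{n,C}^{-i\theta/\sqrt n}\xi_n],\qquad U_D(\theta)\xi=[\mu_{n,D}^{-i\theta/\sqrt n}\xi_n],\qquad f(\mathsf G)\xi=\left[f\!\left(\frac{G_n-nH(B|E)_\rho}{\sqrt n}\right)\xi_n\right].$$

These vectors do not depend on $\mu$. Indeed, let $\xi\neq0$, and let $\mu,\mu'$ dominate the same representative. Comparing each with the normalized marginal of $\xi_n$ by Lemma 4 gives

$$\|(\mu_{n,C}^{it}-\mu_{n,C}'^{\,it})\xi_n\|\leq c|t|$$

for all real $t$, with $c$ independent of $n$. The same holds on $D$, and so $\|(e^{itG_n}-e^{itG_n'})\xi_n\|\leq2c|t|$. This settles $U_C$ and $U_D$.

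If $f'$ is a Schwartz function, then

$$f(s)=f(0)+\int\widehat{f'}(\theta)\,\frac{e^{i\theta s}-1}{i\theta}\,d\theta,$$

so the two sequences defining $f(\mathsf G)\xi$ differ by $O(n^{-1/2})$. Such $f$ are uniformly dense. Finally, if $\mu$ and $\mu'$ dominate different representatives, compare each with $(\mu+\mu')/2$.

Any finite calculation can thus be done with a single $\mu$ that dominates all the vectors involved. It follows that $U_C$ and $U_D$ are commuting groups of linear unitary operators, not necessarily continuous in $\theta$. It also follows that $f\mapsto f(\mathsf G)$ is a unital $*$-homomorphism that commutes with them. This defines an observable $\mathsf G$ with values in $[-\infty,\infty]$.

Let $P_-,P_0,P_+$ be its spectral projections for $-\infty$, $\mathbb R$, and $+\infty$. On the range of $P_0$,

$$e^{i\theta\mathsf G}=(\text{a scalar phase})\cdot U_D(\theta)U_C(-\theta).\tag{D1}$$

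**Lemma 9.** *If $\xi$ has a representative with*

$$\log\|\xi_n\|^2_{N|D}\leq nH(B|E)_\rho+c\sqrt n+o(\sqrt n),$$

*then $\xi\in\{\mathsf G\leq c\}$. Every $\xi\in\{\mathsf G<c\}$ has such a representative. Similarly, if $\log\|\xi_n\|^2_{N|C}\leq-nH(B|E)_\rho+c\sqrt n+o(\sqrt n)$, then $\xi\in\{\mathsf G\geq-c\}$.*

*Proof.* Normalize $\xi_n$ and take $\mu_n=|\xi_n\rangle\langle\xi_n|$. The first and last claims follow from Lemma 3(d) and Markov's inequality. For the second, use

$$g(s)=\frac1{1+e^{-s}}=\int e^{(1/2+it)s}\frac{dt}{2\cosh\pi t}.$$

Put $c_n=nH(B|E)_\rho+c\sqrt n$. If $\xi\in\{\mathsf G<c\}$, then $c_n-G_n\to+\infty$ in probability, so $g(c_n-G_n)\xi_n$ also represents $\xi$. By Lemma 3(a,d), its $N|D$ norm is at most $e^{c_n/2}$. ∎

### D.2 Response to collective fluctuations

We can write $e^{i\ell/\sqrt n}=1+\sum_\alpha\lambda_\alpha w_\alpha$, where each $w_\alpha$ is a product of unitaries on $B$, $E$, and $F$, and $\sum_\alpha|\lambda_\alpha|\leq\kappa\|\ell\|/\sqrt n$ for a constant $\kappa$. By Lemma 3(a), each of the norms $N|D$, $\hat M|D$, and $\hat M|C$ obeys

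$$\|W_n(\ell)\xi_n\|_{\cdot|\cdot}\leq e^{\kappa\|\ell\|\sqrt n}\,\|\xi_n\|_{\cdot|\cdot}.\tag{D2}$$

By Lemma 9, for a bounded sequence $\ell_n$ the unitary $[W_n(\ell_n)]$ and its inverse map $\{\mathsf G<c\}$ into $\{\mathsf G\leq c+2\kappa\lim\|\ell_n\|\}$. So this unitary commutes with $P_-$, $P_0$, and $P_+$.

Call the unitary *null* if $\ell_n\to0$. Null unitaries commute with $\mathsf G$. So does $[W_n(\ell)]$ when $\ell$ acts only on $E$ or only on $F$, because it then preserves the $N|D$ norm.

We need a finer estimate for $U_C$. Fix $\theta$, put $t=-\theta/\sqrt n$, and let $\xi_n$ be a unit vector. Define

$$\xi(s)=W_n(s\ell)\xi_n,\qquad\tau=\xi(s)_C,\qquad\chi(s)=\operatorname{Tr}\tau^{1+it}.$$

Then $\lim\chi(s)$ is the expectation of $U_C(\theta)$ in $[\xi(s)]$. Let $\tau_j=\operatorname{Tr}_{E_j}\tau$, and put

$$\Delta(s)=\frac1n\sum_j\|\tau-\tau_j\otimes\rho_{E_j}\|_1.$$

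**Lemma 10.** *The function $\chi$ is continuous. For all but finitely many $s\in[0,1]$,*

$$\chi'(s)=-\theta\,\langle\xi(s)|\,\tau^{it}\,\tfrac1n[h_E,\ell]^{(n)}\,|\xi(s)\rangle+\|\ell\|\;O\big(\Delta(s)^{1/4}+n^{-1/2}\big),$$

*where the implied constant depends only on $\theta$ and $\rho$. The same holds with $D,F$ in place of $C,E$.*

*Proof.* The Hermitian family $\tau$ is analytic in $s$, so by Rellich's theorem it has analytic eigenvalues and eigenvectors. Outside a finite set of $s$, each eigenvalue is either positive or identically zero. There,

$$\chi'(s)=(1+it)\operatorname{Tr}\{\tau^{it}\tau'\}=(1+it)\frac i{\sqrt n}\sum_j\langle\xi(s)|[\tau^{it},\ell_j]|\xi(s)\rangle .$$

We have $\tau\leq(\dim E)\,\tau_j\otimes1\leq k\,\tau_j\otimes\rho_{E_j}$, where $k=\|\rho_E^{-1}\|\dim E$. Let $w_j=\tau_j^{it}\otimes\rho_{E_j}^{it}$. By Lemma 4, both $(\tau^{it}-w_j)\xi(s)$ and $(\tau^{it}-w_j)^\dagger\xi(s)$ have norm $O(|t|\,\|\tau-\tau_j\otimes\rho_{E_j}\|_1^{1/4})$.

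Since $\tau_j$ commutes with $\ell_j$,

$$[w_j,\ell_j]=w_j\big(-it[h_E,\ell]_j+O(t^2\|\ell\|)\big).$$

In the $j$th term of $\chi'$, replace $\tau^{it}$ by $w_j$, use this identity, and then replace $w_j$ by $\tau^{it}$ again. Sum the errors using concavity of the fourth root. ∎

In particular, $|\chi(1)-\chi(0)|=O(\|\ell\|)$. So conjugation by a null unitary leaves every expectation of $U_C(\theta)$ and $U_D(\theta)$ unchanged. Null unitaries therefore commute with both groups.

### D.3 The Gaussian subspace

Let $\mathcal K\subset\mathcal H$ be the subspace fixed by all null unitaries, and let $P_{\mathcal K}$ be its projection. It reduces $\mathsf G$, $U_C$, and $U_D$. Since the marginal of $\omega_n$ on $B^nE^nF^n$ is $\rho_{BEF}^{\otimes n}$, we have

$$\langle\omega|[W_n(\ell_n)]|\omega\rangle=e^{-\operatorname{Var}(\lim\ell_n)/2}.$$

In particular, $\omega\in\mathcal K$.

For bounded sequences, the Baker–Campbell–Hausdorff formula on one copy gives

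$$W_n(\ell_n)W_n(\ell_n')=e^{-\langle[\ell_n,\ell_n']\rangle/2+o(1)}\,W_n\big(\ell_n+\ell_n'+O(n^{-1/2})\big).$$

Hence the action of $[W_n(\ell_n)]$ on a vector of $\mathcal K$ depends only on $\ell=\lim\ell_n$, and $\mathcal K$ is invariant. The restrictions to $\mathcal K$, which we again call $W(\ell)$, satisfy (2) with $\omega$ in place of $\Omega$.

For $\xi\in\mathcal K$,

$$\lim_{\eta\downarrow0}\lim_n\sup_{\|\ell\|\leq\eta}\|(W_n(\ell)-1)\xi_n\|=0.$$

Otherwise, for some $c>0$, choosing $\ell_n$ of least norm with $\|(W_n(\ell_n)-1)\xi_n\|\geq c$ would give a null unitary that moves $\xi$.

So $W(s\ell)=e^{is\phi(\ell)}$ for a self-adjoint operator $\phi(\ell)$ on $\mathcal K$. Fourier inversion, with Riemann sums, gives

$$[f(\phi_n(\ell))]\xi=f(\phi(\ell))\xi\qquad(\xi\in\mathcal K,\ f\in C_c^\infty(\mathbb R)).\tag{D3}$$

In particular, $\mathcal K$ reduces $[f(\phi_n(\ell))]$, and the law of $\phi_n(\ell)$ in $\xi_n$ is tight. Consequently, for every operator $g$ on $BEF$,

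$$\|(\tfrac1ng^{(n)}-\langle g\rangle)\xi_n\|\to0\qquad(\xi\in\mathcal K).\tag{D4}$$

From now on, $X=\phi(x)$ and $Y=\phi(y)$ act on $\mathcal K$. We put $u=P_{\mathcal K}[u_n]$ and $v=P_{\mathcal K}[v_n]$, so that $\|\omega-u\|^2\leq\varepsilon$ and $\|\omega-v\|^2\leq\delta$.

### D.4 The threshold observable

By Appendix D.2, $\mathsf G$ commutes with $\phi(h_E)$ and $\phi(h_F)$. We may therefore define on $\mathcal K$ the $[-\infty,\infty]$-valued observable

$$\mathsf T=\mathsf G-\phi(h_F-h_E).$$

**Lemma 11.** *For every real $c$, we have $\{X<c\}u\in\{\mathsf T<c\}$ and $\{Y+r>c\}v\in\{\mathsf T>c\}$. In particular, $P_+u=0$ and $P_-v=0$.*

*Proof.* The fields $\phi(h_E)$, $\phi(h_{BE})$, and $\phi(h_F)$ commute by (2). Let $0\leq f_k\leq1$ be smooth and supported within $\eta$ of a point $s_k$, for $k=1,2,3$. By (C2), (D3), and Lemma 9, the vector

$$f_3(\phi(h_F))\,f_1(\phi(h_E))\,f_2(\phi(h_{BE}))\,u$$

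lies in $\{\mathsf G\leq s_2-s_1+2\eta\}$. It also lies in $\{\phi(h_F-h_E)\geq s_3-s_1-2\eta\}$, and hence in $\{\mathsf T\leq s_2-s_3+4\eta\}$.

Take a product partition of unity made of such functions, and sum the terms with $s_2-s_3+4\eta<c$. As $\eta\to0$, the sum tends to $\{X<c\}u$ by bounded convergence.

For $v$, use $h_F,h_{BF},h_E$ in place of $h_E,h_{BE},h_F$. Since $\log M=nI_\rho+r\sqrt n+o(\sqrt n)$, the corresponding vector lies in $\{\mathsf G\geq r+s_1-s_2-2\eta\}$, and hence in $\{\mathsf T\geq r+s_3-s_2-4\eta\}$. We conclude in the same way. The last claim follows by letting $c\to\pm\infty$. ∎

### D.5 The separation survives all fluctuations

This is the only step that uses the hypotheses of Theorem 1.

**Lemma 12.** *Suppose that $\rho_{ABE}$ is irreducible, is pure, or has trivial $E$. Then for all $c$ and $\ell$,*

$$\{X<c\}u\ \perp\ W(\ell)\{Y+r>c\}v.\tag{D5}$$

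*Proof for irreducible states.* Let $\mathcal K_0=P_0\mathcal K$. Let $\mathcal R$ be the closure of the linear space of vectors having a representative with $\|\xi_n\|^2_{\hat M|D}\leq e^{o(n)}$. Define $\mathcal S$ likewise by the condition $M\|\xi_n\|^2_{\hat M|C}\leq e^{o(n)}$.

By (D2) and Lemma 3(a), both spaces are invariant under $[W_n(\ell_n)]$, $U_C$, and $U_D$. They are also invariant under $f(\mathsf G)$ for $f\in C_c^\infty(\mathbb R)$. This is because, at each $n$, that operator is an integral of products of unitaries on $C$ and $D$, with total weight $\|\hat f\|_1$. Hence both spaces reduce $P_{\mathcal K}$ and $P_0$, and (C1) gives

$$P_0u\in\mathcal R\cap\mathcal K_0,\qquad P_0v\in\mathcal S\cap\mathcal K_0.$$

*Step 1: Eve's systems are locally uncorrelated with the transmission.* Let $\xi$ be a unit vector in $\mathcal R\cap\mathcal K_0$, with any unit representative $\xi_n$. Compute $G_n$ from $\mu_n=|\xi_n\rangle\langle\xi_n|$, so that its mean is $H(N|C)_{\xi_n}$.

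Since $P_0\xi=\xi$, the variable $G_n/n$ tends to $H(B|E)_\rho$ in probability. It is uniformly integrable by Lemma 3(d), because $\log\dim N=O(n)$. Thus

$$H(\hat MB^n|C)_{\xi_n}=nH(B|E)_\rho+o(n).\tag{D6}$$

For states at normalized trace distance $\eta$, the values of $H(\hat M|D)$ differ by at most $2\eta\log M+\log4$ [24]. So $\xi\in\mathcal R$ implies

$$H(\hat M|B^nC)_{\xi_n}=-H(\hat M|D)_{\xi_n}\leq o(n).$$

Subtracting this from (D6) gives

$$H(B^n|A'E^n)_{\xi_n}\geq nH(B|E)_\rho-o(n).\tag{D7}$$

Choose $j$ uniformly from $\{1,\dots,n\}$. Let $U$ consist of $j$, $A'$, $B_1\cdots B_{j-1}$, and all $E_k$ with $k\neq j$. Let $BE$ denote $B_jE_j$. By (D4), the $BE$ marginal tends to $\rho_{BE}$. By the chain rule, $H(B|UE)=\frac1nH(B^n|A'E^n)$. Thus (D7) gives $I(U;B|E)\to0$. Applying Lemma 5 and discarding $B_1\cdots B_{j-1}$, we obtain

$$\frac1n\sum_j\|\xi_{n,C}-(\operatorname{Tr}_{E_j}\xi_{n,C})\otimes\rho_{E_j}\|_1\to0.\tag{D8}$$

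*Step 2: commutation relations.* For any sequence $s_n\in[0,1]$, the vector $[W_n(s_n\ell)\xi_n]$ is again in $\mathcal R\cap\mathcal K_0$. So (D4) and (D8) hold for $\xi(s)$ uniformly in $s\in[0,1]$. Lemma 10 becomes

$$\chi'(s)=-\theta\langle[h_E,\ell]\rangle\chi(s)+o(1),$$

uniformly in $s$. Integrating, and then polarizing on the invariant subspace $\mathcal R\cap\mathcal K_0$, gives

$$W(\ell)^\dagger U_C(\theta)W(\ell)=e^{-\theta\langle[h_E,\ell]\rangle}U_C(\theta)\quad\text{on }\mathcal R\cap\mathcal K_0.\tag{D9}$$

For a unit vector $\xi\in\mathcal S\cap\mathcal K_0$, equation (D6) still holds, and it gives $H(\hat MB^n|D)=-nH(B|E)_\rho+o(n)$. Also $H(\hat M|B^nD)=-H(\hat M|C)\leq-\log M+o(n)$. Since $I_\rho=H(B|E)_\rho+H(B|F)_\rho$, we get

$$H(B^n|SF^n)_{\xi_n}\geq nH(B|F)_\rho-o(n).$$

The same argument, now with the irreducibility condition on $F$, yields

$$W(\ell)^\dagger U_D(\theta)W(\ell)=e^{-\theta\langle[h_F,\ell]\rangle}U_D(\theta)\quad\text{on }\mathcal S\cap\mathcal K_0.\tag{D10}$$

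*Step 3: combining the two relations.* Let $\mathcal M$ be the von Neumann algebra on $\mathcal K_0$ generated by all $W(\ell)$, $U_C(\theta)$, and $U_D(\theta)$. Let $z_C$ project onto the vectors $\xi\in\mathcal K_0$ such that the identities (D9), for all $\ell$ and $\theta$, hold on $\mathcal M\xi$. This subspace is invariant under both $\mathcal M$ and $\mathcal M'$, so $z_C$ is central in $\mathcal M$. Its range contains $\mathcal R\cap\mathcal K_0$, and therefore $P_0u$. Define $z_D$ likewise from (D10). Its range contains $P_0v$.

The five projections

$$P_+,\qquad P_0-z_C,\qquad P_-,\qquad z_C(1-z_D),\qquad z_Cz_D$$

sum to the identity on $\mathcal K$ and commute with every $W(\ell)$. The first two annihilate $u$, and the next two annihilate $v$. So only the last can contribute to the inner product in (D5).

By (D1), the last projection commutes with $\mathsf T$. On its range, (D1), (D9), and (D10) show that conjugation by $W(\ell)$ multiplies $e^{i\theta\mathsf G}$ by $e^{-\theta\langle[h_F-h_E,\ell]\rangle}$. By (2), it multiplies $W(\theta(h_F-h_E))$ by the same factor. Thus $\mathsf T$ commutes with $W(\ell)$ there, and (D5) follows from Lemma 11.

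*Proof for trivial $E$ and for pure states.* If $E$ is trivial, then $\ell$ acts on $BF$, and $Y=-\phi(h_{BF})$ commutes with $W(\ell)$ by (2). It therefore suffices to show that Lemma 11 holds with $W(\ell)v$ in place of $v$.

The unitary $W_n(\ell)$ does not change $\|v_n\|_{\hat M|C}$, but it may move $v_n$ out of the support of $\rho_{BF}^{\otimes n}$. Let $q$ project onto $\ker\rho_{BF}$. Since $q_jv_n=0$ for all $j$, the mean of $q^{(n)}$ in $W_n(\ell)v_n$ is at most $\|\ell\|^2\|v_n\|^2$. So $\{q^{(n)}\leq n^{1/4}\}W_n(\ell)v_n$ represents the same vector as $W_n(\ell)v_n$.

With $\tilde\rho=\rho_{BF}+q/n$, we have

$$f_2(h_{BF}^{(n)})^2\,\{q^{(n)}\leq n^{1/4}\}\leq e^{c_2}\,n^{n^{1/4}}\tilde\rho^{\otimes n},\qquad\operatorname{Tr}_B\tilde\rho\leq(1+O(1/n))\rho_F.$$

Hence the second bound in (C2) holds for this representative, up to a factor $e^{o(\sqrt n)}$. That bound is all that the proof of Lemma 11 needs about $v$.

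If $\rho_{ABE}$ is pure, then $F$ is trivial and $X=\phi(h_{BE})$ commutes with $W(\ell)$. The same argument applies to $W(\ell)^\dagger u$. ∎

### D.6 Extracting a strategy

Let $Q_c$ project onto the closed span of the vectors $W(\ell)\{Y+r>c\}v$, as $\ell$ varies. These projections decrease with $c$ and commute with every $W(\ell)$. By Lemma 12 and the definition of $Q_c$,

$$Q_c\{X<c\}u=0,\qquad(1-Q_c)\{Y+r>c\}v=0.\tag{D11}$$

Take a grid $c_0<\dots<c_k$ of spacing $\eta$, and set

$$\Lambda_{-\infty}=1-Q_{c_0},\qquad\Lambda_{c_j}=Q_{c_j}-Q_{c_{j+1}}\quad(j<k),\qquad\Lambda_{c_k}=Q_{c_k}.$$

Consider the projections

$$\Pi_1=\sum_a\Lambda_a\{X<a\},\qquad\Pi_2=\sum_a\Lambda_a\{Y+r-\eta>a\}.$$

By (D11), $\Pi_1u=0$, and

$$\|\Pi_2v\|\leq\|\{Y+r\leq c_0\}v\|+\|\{Y+r>c_k\}v\|.$$

The right side tends to zero as the grid widens. For a wide enough grid, therefore,

$$\|\Pi_1\omega\|^2\leq\varepsilon,\qquad\|\Pi_2\omega\|^2\leq\delta+\eta.$$

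Finally, compress the $\Lambda_a$ to the closed span of the vectors $W(\ell)\omega$. This subspace reduces every $W(\ell)$, so both probabilities are unchanged. By (2) and Lemma 7, the map $W(\ell)\omega\mapsto W(\ell)\Omega$ identifies the subspace with the Fock space. The compressed POVM commutes with every $W(\ell)$, so it lies in $\mathcal A$ by Lemma 7.

It is thus a strategy, and $r-\eta\leq\Theta_\rho(\varepsilon,\delta+\eta)$. Letting $\eta\to0$ and using Lemma 8 gives $r\leq\Theta_\rho(\varepsilon,\delta)$. This completes the proof of Theorem 1. ∎
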